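# Stochastic dominance at every date: rigid benchmarks and the slope of the efficient frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fábián and Veszprémi proposed a multistage portfolio model in which wealth must dominate a benchmark, in the second order, at every stage. We ask how much room these constraints leave for beating the benchmark. We work in a Black–Scholes market with continuous trading. The benchmark holds $1/\gamma$ times the growth-optimal risky proportions, where $\gamma$ is bounded and $\inf\gamma>1$.

If $\gamma$ is a smooth function of time and log-wealth with bounded derivatives, then the benchmark is the only portfolio of the same cost that dominates it at all dates.

If $\gamma$ is a non-constant $C^2$ function of time, then the benchmark can be beaten by a fixed factor when only the horizon is monitored. With $n$ equally spaced monitoring dates, the best logarithmic margin falls to $n^{-2}\exp(2\Lambda\sqrt{\log n})$, up to a factor $O(\log n)$. With all dates monitored under a tolerance $\varepsilon$, it has the exact order $\varepsilon\exp(\Lambda\sqrt{2\log(1/\varepsilon)})$. The constant $\Lambda$ is explicit. Hence the efficient frontier has infinite slope at the benchmark.

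For $\gamma$ depending on time alone, we also determine exactly which concave moduli of continuity guarantee that the benchmark cannot be improved upon at all dates.

## 1 Introduction

A constraint on end-of-horizon risk does not control risk at earlier dates. For this reason Fábián and Veszprémi (2006) impose CVaR constraints for several time frames. In their Section 5.1 they go further, and require wealth to dominate a stock index at the end of each period, in the sense of Second-order Stochastic Dominance (SSD). Their solution scheme penalizes violations, and relies on the efficient frontier having a moderate slope.

Two questions arise. How much room remains for beating the benchmark as the number of constrained dates grows? And does the slope stay moderate? The closest earlier work is the following.

Dybvig (1988) showed that many familiar dynamic strategies are inefficient: their terminal distribution can be bought for less. Bernard, Boyle, and Vanduffel (2014) and Bernard and Sturm (2022) developed this theory. Wang and Xia (2021) maximized expected utility under a dominance constraint in a complete market. These results compare distributions at the horizon.

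Dentcheva and Ruszczyński (2006) introduced SSD constraints into single-stage portfolio optimization. Fábián et al. (2011) maximized the margin by which a benchmark is dominated, and our objective is a multiplicative version of theirs. Kopa, Moriggia, and Vitali (2018) solved scenario-tree pension models with dominance constraints.

Jiao, Klopfenstein, and Tankov (2013) derived dynamic programming equations for hedging under expected-loss constraints at finitely many dates. Elizalde and Sturm (2024) studied cost-efficient consumption streams, as opposed to wealth levels.

He and Huang (1994) and Cox, Hobson, and Obłój (2014) recovered utility functions from given strategies. Our first proof uses this idea, with a different utility function at each instant.

To our knowledge, the two questions have not been considered before. We answer them in a Black–Scholes market, for benchmarks that follow the growth-optimal direction with less than growth-optimal exposure. For a smooth, non-constant deterministic exposure, the inefficiency found by Dybvig disappears as the monitoring dates become dense. At the same time the frontier becomes infinitely steep. We determine the rate of the first effect up to a logarithmic factor, and the shape of the limiting frontier up to a constant factor.

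Sections 1.1 and 1.2 fix the model. Section 2 treats exact dominance at all dates. Section 3 contains the main result, on the efficient frontier. Section 4 finds the regularity threshold, and Section 5 concludes. The proofs are in Appendix A, and the trading strategy behind the lower bounds is constructed in Appendix B.

### 1.1 Portfolios and dominance

The horizon is $T$, and cash pays no interest. The risky assets are driven by a Brownian motion $B$ in $\mathbb R^d$. They have a constant invertible volatility matrix and a constant market price of risk $\theta\neq0$. We choose the time unit so that $|\theta|=1$, and write $\beta:=\theta\cdot B$.

A *portfolio* is a positive process

$$dw_t=w_t\,\sigma_t\cdot(\theta\,dt+dB_t),\tag{1}$$

where the volatility $\sigma$ is progressively measurable and $\int_0^T|\sigma_t|^2dt<\infty$. Leverage is not restricted. Only distributions will be compared, so a portfolio may be defined on any filtered probability space that carries such a Brownian motion.

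We write $w\succeq\widehat w$ if

$$\mathrm E[k-w]_+\le \mathrm E[k-\widehat w]_+\qquad(k\in\mathbb R).$$

This is SSD. It amounts to a CVaR constraint at every confidence level (Ogryczak and Ruszczyński 2002), and it implies $\mathrm Eu(w)\ge\mathrm Eu(\widehat w)$ for increasing concave $u$. First-order dominance, which is stronger, is denoted by $\succeq_1$.

### 1.2 Benchmarks

A benchmark is a portfolio $\widehat w$ with $\widehat w_0=1$. It is a *feedback benchmark* if its volatility is

$$\widehat\sigma_t=\frac{\theta}{\gamma(t,\log\widehat w_t)},\qquad 1<\gamma_-\le\gamma\le\gamma_+<\infty.\tag{2}$$

Thus $\gamma$ is the relative risk aversion implied by the current position.

If $\gamma$ depends on time alone, we speak of a *glide path*. In that case $\log\widehat w_t$ is normal with mean $m(t)$ and variance $v(t)$, where

$$s:=1/\gamma,\qquad m(t):=\int_0^t(s-s^2/2),\qquad v(t):=\int_0^ts^2.$$

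We call a benchmark *rigid* if every portfolio satisfying

$$w_0=1,\qquad w_t\succeq\widehat w_t\quad(0\le t\le T)\tag{3}$$

has the same distribution as the benchmark at each date.

## 2 Dominance at every date

**Proposition 1** *Let $\widehat w$ be a feedback benchmark (2). Assume that $\gamma_t,\gamma_x,\gamma_{xx}$ exist and are continuous and bounded. Then (3) implies $w=\widehat w$, where both are driven by the same Brownian motion.*

Informally, at time $t$ the benchmark is the best instantaneous choice for a utility function with risk aversion $\gamma(t,\cdot)$. A competitor who deviates loses expected utility. It can recover the loss only through the change of the utility function over time, and that recovery is almost proportional to the slack it already has. Initially it has none. The proof is in Appendix A.2.

Dependence on time and wealth alone is also necessary.

**Proposition 2** *Let $\widehat w$ be any benchmark with $|\widehat\sigma|$ bounded and bounded away from zero. If it is rigid, then $\widehat\sigma_t=a(t,\log\widehat w_t)\,\theta$ almost everywhere, for some measurable function $a>0$.*

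This is a short consequence of the mimicking theorem of Gyöngy (1986); see Appendix A.3.

**Remark 3** *On a scenario tree, suppose that at each stage the benchmark's decisions uniquely maximize the next-period expectation of some increasing concave utility function. Then rigidity follows by induction over the stages. In continuous time there is no first stage, and Section 4 shows that a continuous glide path need not be rigid.*

## 3 The efficient frontier

### 3.1 Problem formulation

Let the benchmark be a glide path. The monitoring dates are $\mathcal T_n:=\{iT/n:0\le i\le n\}$, or $\mathcal T_\infty:=[0,T]$. Given a tolerance $\varepsilon\ge0$, we maximize the margin at the horizon:

$$\begin{aligned}\mathcal G_n(\varepsilon):=\ \sup\ g\quad\text{such that}\quad&w\text{ is a portfolio},\quad w_0=1,\\ &w_t\succeq e^{-\varepsilon}\,\widehat w_t\quad(t\in\mathcal T_n),\\ &w_T\succeq e^{g}\,\widehat w_T.\end{aligned}\tag{4}$$

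The graph of $\mathcal G_n$ is the efficient frontier between intermediate risk and final performance.

The case $n=1$ is the classical one, and

$$\mathcal G_1=\sqrt{Tv(T)}-\int_0^Ts.$$

The constant volatility $\sqrt{v(T)/T}\,\theta$ attains this value, and inequality (14) below, with $p+1=\sqrt{T/v(T)}$, shows that it is optimal. The value is positive for every non-constant continuous glide path.

For large $n$, the frontier is governed by

$$\Lambda:=\int_0^T\sqrt{v(t)}\,|\gamma'(t)|\,dt.$$

This is the total variation of implied risk aversion, weighted by the standard deviation of log-wealth.

**Proposition 4** *Let $\gamma\in C^2[0,T]$ be non-constant, with $\gamma>1$. There are constants $c,C,\eta_0>0$, depending on $\gamma$ and $T$, with the following property. Let $n\in\mathbb N\cup\{\infty\}$ and $\varepsilon\ge0$, and put*

$$\eta:=\varepsilon+n^{-2},\qquad L:=\sqrt{2\log(1/\eta)}.$$

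*If $0<\eta\le\eta_0$, then*

$$c\,\big(\varepsilon+n^{-2}L^{-2}\big)\,e^{\Lambda L}\ \le\ \mathcal G_n(\varepsilon)\ \le\ C\,\big(\varepsilon+n^{-2}\big)\,e^{\Lambda L}.\tag{5}$$

*The lower bound is achieved with first-order dominance in (4), by portfolios whose volatility is $(1+o(1))\widehat\sigma_t$, uniformly as $\eta\to0$.*

In particular, $\mathcal G_\infty(\varepsilon)$ has the exact order $\varepsilon\exp(\Lambda\sqrt{2\log(1/\varepsilon)})$, and

$$\mathcal G_n(0)=n^{-2}\exp\big(2\Lambda\sqrt{\log n}+O(\log\log n)\big).$$

The last assertion of the proposition has two further consequences. The bounds (5) also hold for the first-order model. They also hold when short positions are forbidden, provided that the benchmark has none and always keeps a positive fraction in cash.

Informally, a slack $\eta$ spread over all quantiles can be exchanged for a much larger slack on an event of probability about $\eta$. Such an event lies $L$ standard deviations out in a tail. The rate of exchange is set by the marginal utility $w^{-\gamma(t)}$, so it changes by the factor $\exp(L\sqrt v\,|d\gamma|)$ when $\gamma$ changes by $d\gamma$. The competitor stores its slack in the left tail while $\gamma$ rises, and in the right tail while $\gamma$ falls. The proof is in Appendix A.4.

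### 3.2 Penalizing violations

Call a penalty parameter $\overline\lambda$ *exact* if $\mathcal G_n(\varepsilon)-\overline\lambda\varepsilon\le\mathcal G_n(0)$ for all $\varepsilon\ge0$.

**Proposition 5** *Under the assumptions of Proposition 4, no finite penalty parameter is exact for $n=\infty$. For large finite $n$, every exact parameter satisfies $\overline\lambda\ge\frac c4\exp(2\Lambda\sqrt{\log n})$.*

*Proof.* We have $\mathcal G_\infty(0)=0$ by Proposition 1, while $\mathcal G_\infty(\varepsilon)/\varepsilon\to\infty$ by (5).

For finite $n$, put $E_n:=\exp(2\Lambda\sqrt{\log n})$ and $\varepsilon:=(4C/c)\,n^{-2}$. Then $L=2\sqrt{\log n}-o(1)$. For large $n$, (5) gives $\mathcal G_n(\varepsilon)\ge\frac c2\varepsilon E_n$ and $\mathcal G_n(0)\le\frac c4\varepsilon E_n$. □

## 4 Rough glide paths

Let $\omega$ be a concave modulus of continuity: continuous, increasing, and zero only at $0$.

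**Proposition 6** *All glide paths $\gamma:[0,T]\to(1,\infty)$ with $|\gamma(t)-\gamma(t')|\le\omega(|t-t'|)$ are rigid if and only if*

$$\int_0^{1/e}\frac{d\tau}{\omega(\tau)\sqrt{\log(1/\tau)}}=\infty.\tag{6}$$

*If (6) fails, then some such glide path admits a portfolio with $w_0=1$, with $w_t\succeq_1\widehat w_t$ for all $t$, and with $w_T\succeq_1e^g\widehat w_T$ for some $g>0$.*

For example, a modulus equal to $\tau(\log(1/\tau))^\alpha$ near zero guarantees rigidity exactly when $\alpha\le1/2$. The log-Lipschitz modulus satisfies the usual Osgood condition, but does not suffice here.

The counterexample joins infinitely many oscillating blocks. This device is familiar from non-uniqueness examples for backward parabolic equations; see Del Santo and Prizzi (2005). The proof is in Appendix A.5.

## 5 Conclusions and prospect

For the smooth benchmarks considered here, dominance at every date leaves nothing to optimize. A non-constant $C^2$ glide path wastes a fixed fraction of capital when judged at the horizon. With $n$ monitoring dates, only a fraction $n^{-2+o(1)}$ can be recovered. Yet a small relaxation of the constraints yields a disproportionately large gain, so in model (4) no penalty parameter is exact for all $n$.

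The results concern continuous trading and the margin objective. They make no claim about a fixed scenario tree. The factor $L^{-2}$ between the two sides of (5) remains to be closed. We have also not treated benchmarks with $\gamma\le1$, or a random market price of risk.

## A Formal proofs

We write $p_\pm:=\gamma_\pm-1$. The constants $c,C>0$ may change from line to line. They never depend on the competitor, on $t$, or on $n,\varepsilon,\eta$.

### A.1 Estimates for the slack

**Negative moments.** Let $\widehat w$ be a feedback benchmark and let $w_T\succeq\widehat w_T$. Then $1/w_T$ has moments of all orders, because $1/\widehat w_T$ has.

Under the measure $d\mathrm Q=e^{-\beta_T-T/2}d\mathrm P$, the process $w$ is a supermartingale. Jensen's inequality gives $1/w_t\le\mathrm E_{\mathrm Q}[1/w_T\mid\mathcal F_t]$. The density and its inverse have all moments, so the inequalities of Doob and Hölder yield

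$$\mathrm E\sup_{t\le T}w_t^{-p}<\infty\qquad(p>0).\tag{7}$$

**The slack function.** For positive random variables $w\succeq\widehat w$, let

$$\delta(x):=e^{-x}\big(\mathrm E[e^x-\widehat w]_+-\mathrm E[e^x-w]_+\big).$$

It is continuous, and it vanishes identically only if the two distributions coincide. We claim that

$$0\le\delta(x)\le\mathrm P(\log\widehat w\le x),\tag{8}$$

$$\delta(x)\le2\delta(y)+\mathrm P(\log\widehat w>y-1)\qquad(x\ge y).\tag{9}$$

The first claim is immediate. For the second, put $J(k):=\mathrm E\min(w,k)$ and $\widehat J(k):=\mathrm E\min(\widehat w,k)$, so that $J(k)-\widehat J(k)=k\,\delta(\log k)$. Let $k=e^y$. Since $J(k/2)\ge\widehat J(k/2)$, we have

$$\frac{J(k)-J(k/2)}{k/2}\le2\delta(y)+\mathrm P(\widehat w>k/2).$$

By concavity, the right-hand side bounds the slope of $J$ beyond $k$. As $\widehat J$ is increasing, (9) follows.

Now let $\Phi\in C^2(\mathbb R)$, and suppose that $\Phi,\Phi',\Phi''$ are bounded by a multiple of $e^{-p_1x}+e^{-p_2x}$ for some $p_1,p_2>0$. The function $h(k):=\Phi(\log k)$ satisfies $h(w)=\int_0^\infty[k-w]_+h''(k)\,dk$. If $1/\widehat w$ has all moments, Fubini's theorem gives

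$$\mathrm E\,\Phi(\log w)-\mathrm E\,\Phi(\log\widehat w)=\int\delta\,(\Phi'-\Phi'')\,dx.\tag{10}$$

The next estimate says that a small slack cannot be stored arbitrarily far out in the tails.

**Proposition 7** *Let $w\succeq\widehat w$. Suppose that, for some $0<v\le T$,*

$$\mathrm P(|\log\widehat w|\ge T+r)\le2e^{-r^2/(2v)}\qquad(r\ge0).$$

*Let $\Pi(0)=0$ and $p_-\le\Pi'\le p_+$, and put $I:=\int\delta e^{-\Pi}dx$. Then*

$$\int|x|\,\delta e^{-\Pi}dx\le I\Big(\sqrt{2v\log^+(1/I)}+C\Big),$$

*where $C$ depends only on $T$ and $\gamma_\pm$.*

*Proof.* By (8), $I\le C$, and we may assume $I>0$. Put $\varrho:=\sqrt{2v\log^+(1/I)}$ and $R:=T+2+2p_+T+\varrho$. For $r\ge0$ we have

$$\mathrm P(|\log\widehat w|\ge R-2+r)\le2e^{-(2p_+T+\varrho+r)^2/(2v)}\le2I\,e^{-2p_+(\varrho+r)}.$$

At $x=-R-r$ we have $e^{-\Pi}\le e^{p_+(R+r)}$. Hence (8) gives $\delta e^{-\Pi}\le CIe^{-p_+r}$.

At $x=R+r$ we have $e^{-\Pi(x)}\le e^{-p_-r}e^{-\Pi(y)}$ and $e^{-\Pi(y)}\le1$ for $y\in[R-1,R]$. Integrating (9) over these $y$ gives $\delta e^{-\Pi}\le4Ie^{-p_-r}$.

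Therefore $\int[|x|-R]_+\delta e^{-\Pi}dx\le CI$, and the assertion follows. □

The tail hypothesis holds for $\widehat w_t$ with $v=T$ for any feedback benchmark, by the exponential martingale inequality. For a glide path and $t>0$ it holds with $v=v(t)$.

### A.2 Proof of Proposition 1

Define

$$\Pi(t,x):=\int_0^x(\gamma(t,y)-1)\,dy,\qquad U(t,x):=-\int_x^\infty e^{-\Pi(t,y)}dy,\qquad F:=U_t+\frac{e^{-\Pi}}{2\gamma}.$$

Then $U_x-U_{xx}=\gamma e^{-\Pi}$. Since $|\Pi_t|\le C|x|$, we also have $|F_x|+|F_{xx}|\le C(1+|x|)e^{-\Pi}$.

By Itô's formula, the drift of $U(t,\log w_t)$ is

$$U_t+e^{-\Pi}\Big(\theta\cdot\sigma-\frac\gamma2|\sigma|^2\Big)=F-\frac{\gamma e^{-\Pi}}2\Big|\sigma-\frac\theta\gamma\Big|^2,\tag{11}$$

with all functions evaluated at $(t,\log w_t)$. Denote the subtracted term by $S_t\ge0$. It vanishes for the benchmark.

We localize and take expectations. The terms $U$ and $F$ pass to the limit by (7), and $S$ by monotone convergence. Let $\delta_t$ be the slack function at time $t$. Subtracting the identity for the benchmark and using (10), we obtain

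$$\int\delta_t\,\gamma e^{-\Pi}dx+\mathrm E\int_0^tS_r\,dr=\int_0^t\!\!\int\delta_r\,(F_x-F_{xx})\,dx\,dr.$$

Put $I(t):=\int\delta_te^{-\Pi(t,x)}dx$, which is a bounded function. Proposition 7 gives

$$I(t)+\mathrm E\int_0^tS_r\,dr\le C\int_0^tI(r)\big(1+\log^+(1/I(r))\big)\,dr.\tag{12}$$

The function $x(1+\log^+(1/x))$ is increasing, and its reciprocal is not integrable at $0$. By Osgood's lemma, $I\equiv0$.

Then (12) shows that $S=0$ almost everywhere, that is, $\sigma_t=\theta/\gamma(t,\log w_t)$. So $\log w$ and $\log\widehat w$ solve the same stochastic differential equation with Lipschitz coefficients, and they coincide. □

### A.3 Proof of Proposition 2

Let $X:=\log\widehat w$, and put

$$a(t,x)^2:=\mathrm E\big[|\widehat\sigma_t|^2\mid X_t=x\big],\qquad b(t,x):=\mathrm E\big[\theta\cdot\widehat\sigma_t\mid X_t=x\big].$$

The Itô process $X$ has bounded coefficients and is uniformly nondegenerate. By Gyöngy (1986, Theorem 4.6), the equation $dX'=(b-a^2/2)\,dt+a\,d\beta$, with $X_0'=0$, has a weak solution with the same one-dimensional distributions as $X$. Complete $\beta$ to a $d$-dimensional Brownian motion with $\beta=\theta\cdot B$.

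The portfolio with $w_0=1$ and $\sigma_t=a(t,X_t')\theta$ satisfies

$$\log w_t=X_t'+\int_0^t(a-b)(r,X_r')\,dr,\qquad a-b=\frac{\mathrm E\big[|\widehat\sigma_t-a\theta|^2\mid X_t=x\big]}{2a}\ge0.$$

Thus $w_t\succeq_1\widehat w_t$ for all $t$. Rigidity forces $\mathrm E\log w_T=\mathrm E\log\widehat w_T$. Hence $\widehat\sigma_t=a(t,X_t)\theta$ almost everywhere. □

### A.4 Proof of Proposition 4

**Propagation of the slack.** For the moment, let $\gamma$ be any continuous glide path. Let $w$ be a portfolio with $w_T\succeq\widehat w_T$ and arbitrary initial capital. Put

$$H_t(p):=1-\frac{\mathrm Ew_t^{-p}}{\mathrm E\widehat w_t^{-p}},\qquad\overline H(t):=H_t(\gamma(t)-1).$$

**Proposition 8** *Suppose that $w_{t_i}\succeq\widehat w_{t_i}$ at dates $t_0<\dots<t_N$. Let $0<\eta\le1/2$ and $L=\sqrt{2\log(1/\eta)}$. Then*

$$\overline H(t_N)\le\Big(\overline H(t_0)+\eta+\frac12\sum_{i=1}^N\int_{t_{i-1}}^{t_i}\big(\gamma(t)-\gamma(t_{i-1})\big)^2dt\Big)\exp\Big(\sum_{i=1}^N|\gamma(t_i)-\gamma(t_{i-1})|\big(L\sqrt{v(t_i)}+C\big)\Big).\tag{13}$$

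*Proof.* We first fix $p$ and advance time. As in Merton (1969), the drift of $w_t^{-p}$ is

$$w_t^{-p}\Big(-\frac p{2(p+1)}+\frac{p(p+1)}2\Big|\sigma_t-\frac\theta{p+1}\Big|^2\Big).$$

By (7), $w_t^{-p}e^{pt/(2p+2)}$ is a submartingale. Comparing with the explicit moments of the benchmark, we get for $a<b$

$$1-H_b(p)\ge\big(1-H_a(p)\big)\exp\Big(-\frac{p(p+1)}2\int_a^b\Big(s-\frac1{p+1}\Big)^2dt\Big).\tag{14}$$

If $H_a(p)\ge0$, it follows that

$$H_b(p)\le H_a(p)+\frac12\int_a^b(\gamma-1-p)^2dt.\tag{15}$$

Next we fix a date $t>0$ at which dominance holds, and vary $p\in[p_-,p_+]$. By (10),

$$H_t(p)=\frac{p(p+1)}{\mathrm E\widehat w_t^{-p}}\int\delta_t\,e^{-px}dx.$$

The logarithm of the prefactor is bounded, and so is its derivative in $p$. Proposition 7 with $\Pi(x)=px$ therefore gives

$$|\partial_pH_t|\le H_t\Big(\sqrt{2v(t)\log(1/H_t)}+C\Big)\le(H_t+\eta)\big(L\sqrt{v(t)}+C\big).$$

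The second inequality is clear if $H_t\ge\eta$. Otherwise it holds because $x\sqrt{\log(1/x)}$ increases on $(0,1/2]$. Consequently

$$H_t(p')+\eta\le\big(H_t(p)+\eta\big)\exp\Big(|p'-p|\big(L\sqrt{v(t)}+C\big)\Big).\tag{16}$$

Apply (15) on $[t_{i-1},t_i]$ with $p=\gamma(t_{i-1})-1$, and then (16) at $t_i$ with $p'=\gamma(t_i)-1$. Iterating over $i$ yields (13). □

We return to $\gamma\in C^2$, and multiply all portfolios in (4) by $e^\varepsilon$. The constraints become

$$w_0=e^\varepsilon,\qquad w_t\succeq\widehat w_t\quad(t\in\mathcal T_n),\qquad w_T\succeq e^{g+\varepsilon}\widehat w_T.$$

**The upper bound.** Let $n$ be finite, and apply (13) to the dates $\mathcal T_n$. We have $\overline H(0)\le p_+\varepsilon$, and the integrals sum to at most $Cn^{-2}$. Moreover

$$\sum_i|\gamma(t_i)-\gamma(t_{i-1})|\sqrt{v(t_i)}\le\Lambda+Cn^{-1/2}.$$

Since $L\le2\sqrt{\log n}$, the product $Ln^{-1/2}$ is bounded. Hence $\overline H(T)\le C\eta e^{\Lambda L}$. For $n=\infty$ the same bound follows by letting the mesh tend to zero with $\eta=\varepsilon$ fixed.

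On the other hand, $\overline H(T)\ge1-e^{-p_-g}$ for every feasible $g\ge0$. As $\eta e^{\Lambda L}\to0$, we conclude that $g\le C\eta e^{\Lambda L}$ for small $\eta$.

**The lower bound: an initial lead.** We say that a portfolio has *lead* $A$ at time $t$ if

$$\log w_t\ge m(t)+A+Y_t$$

for some $\mathcal F_t$-measurable $Y_t$ with distribution $N(0,v(t))$. This implies $w_t\succeq_1e^A\widehat w_t$.

Let $\Lambda(t):=\int_0^t\sqrt v\,|\gamma'|$. We find a date $a\ge1/L$ with $\Lambda(a)\le C/L$, and a portfolio that has lead $0$ at the monitoring dates before $a$ and lead $A_0$ at $a$, where

$$c\,(\varepsilon+n^{-2}L^{-2})\le A_0\le\eta,\qquad A_0\ge\varepsilon.\tag{17}$$

If $\varepsilon\ge n^{-2}$, we take $a=1/L$ and $A_0=\varepsilon$, and hold $e^\varepsilon\widehat w$.

Otherwise $L^2=4\log n+O(1)$. Let $a$ be the first monitoring date with $a\ge1/L$ and $\Lambda(a)\ge1/L$. Then $\Lambda(a)\le C/L$. On each grid interval $\Delta_i$ before $a$, use the constant volatility $\bar s_i\theta$, where $\bar s_i$ is the root mean square of $s$ on $\Delta_i$. At the grid points, log-wealth is then normal with the benchmark's variance. Each interval increases its mean, relative to the benchmark, by

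$$\int_{\Delta_i}(\bar s_i-s)=\frac1{2\bar s_i}\int_{\Delta_i}(s-\bar s_i)^2\ge\frac{T^2}{24n^2}\int_{\Delta_i}(s')^2-Cn^{-4}.$$

The left-hand side is nonnegative, and the inequality follows from Taylor's formula and $\bar s_i\le1$.

By the Cauchy–Schwarz inequality, $\int_0^a(s')^2\ge c\Lambda(a)^2\ge cL^{-2}$. The total increase is therefore at least $cn^{-2}L^{-2}-Cn^{-3}$, and (17) can be met for large $n$.

**The lower bound: amplification.** Since $\Lambda(a)\to0$ and $\Lambda>0$, the length $T-a$ is bounded away from zero. We apply Proposition 9 of Appendix B on $[a,T]$ with

$$A(a)=A_0,\qquad R=L-\Lambda-3,\qquad r(t)=-R\tanh(L\gamma'(t)),\qquad M=L^3.$$

The cutoff $\zeta$ is chosen to equal $1$ except within distance $1/L$ of the endpoints, with $|\zeta'|\le2L$. For large $L$, the number $M$ bounds all the required quantities.

We have $\max A\le\eta e^{\Lambda L}$ and $\eta=e^{-L^2/2}$. Hence

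$$M^Ke^{(R+1)^2/2}\max A\le L^{3K}\exp\big(-2L+(\Lambda+2)^2/2\big),$$

which is below $1$ for large $L$. So the proposition applies.

From $x\tanh x\ge|x|-1$ we get $-\gamma'r\ge R(|\gamma'|-1/L)$. Therefore

$$\log\frac{A(T)}{A_0}\ge R\big(\Lambda-\Lambda(a)-C/L\big)-T\ge\Lambda L-C.$$

The margin $g=A(T)-\varepsilon$ is thus feasible, with first-order dominance. By (17) it satisfies the lower bound in (5) for large $L$. In both phases the volatility is $(1+o(1))\widehat\sigma$. □

### A.5 Proof of Proposition 6

Put $\tau_j:=e^{-j^2}$ and $\mu_j:=\omega(\tau_j)/\tau_j$. By concavity, $\omega(\tau)/\tau$ is nonincreasing. The substitution $\tau=e^{-x^2}$ then shows that (6) is equivalent to $\sum_j1/\mu_j=\infty$.

**Sufficiency.** Let $w$ satisfy (3), and put $c_0:=1/(4\sqrt T)$. We claim that for large $j$, and $a<t\le T$,

$$\overline H(a)\le e^{-j^2/2}\ \text{ and }\ t-a\le c_0/\mu_j\qquad\text{imply}\qquad\overline H(t)\le e^{-(j-1)^2/2}.\tag{18}$$

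Divide $[a,t]$ into at most $(t-a)/\tau_j+1$ intervals of length at most $\tau_j$. Use (13) with $\eta=e^{-j^2/2}$, so that $L=j$. The increments of $\gamma$ sum, in absolute value, to at most $c_0+\omega(\tau_j)\le2c_0$. The integrals sum to at most $c_0\tau_j\omega(\tau_j)\le\eta$. Hence

$$\overline H(t)\le3\eta\,e^{j/2+C}\le\eta\,e^{j-1/2},$$

which is (18).

Given a large $j_1$, choose $j_2$ with $\sum_{j=j_1}^{j_2}c_0/\mu_j\ge T$. Start from $\overline H(0)=0$, and apply (18) for $j=j_2,j_2-1,\dots,j_1$. This gives $\overline H\le e^{-(j_1-1)^2/2}$ on $[0,T]$. Letting $j_1\to\infty$, we get $\overline H\equiv0$. So the slack function vanishes at every date.

**Necessity.** Assume $\sum_j1/\mu_j<\infty$. Let $K$ be the constant of Proposition 9 for $\gamma_-=2$ and $\gamma_+=3$. Put

$$D:=2K+1,\qquad V:=3(2D+1)/\sqrt T,\qquad N_j:=\lceil\pi V/\omega(\tau_j)\rceil.$$

The lengths $N_j\tau_j\le\pi V/\mu_j+\tau_j$ are summable. For a large $j_0$, we can thus place adjacent blocks $[a_j,b_j]$, $j\ge j_0$, of these lengths inside $(T/2,T]$, with $b_{j+1}=a_j$ and $a_j\downarrow T/2$.

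Let $\gamma=2$ outside the blocks. On block $j$, let

$$\gamma(t):=2+\frac{\omega(\tau_j)}\pi\sin^2\frac\phi2,\qquad\phi:=\frac{2\pi(t-a_j)}{\tau_j}.$$

Then $2\le\gamma\le3$ if $j_0$ is large, and $\gamma'=\mu_j\sin\phi$.

Within a block, $|\gamma(t)-\gamma(t')|\le\min(\mu_j|t-t'|,\omega(\tau_j))\le\omega(|t-t'|)$. The function $\gamma-2$ is nonnegative and vanishes at the ends of each block. Hence the bound $\omega(|t-t'|)$ holds for all $t,t'$.

On block $j$ we apply Proposition 9 with

$$R=j,\qquad r=-j\sin\phi,\qquad\zeta=\sin^2\phi,\qquad M=e^{2j^2},\qquad A(a_j)=e^{-Dj^2}.$$

Here $-\gamma'\zeta r=j\mu_j\sin^4\phi$. Its integral over the block is $\frac38jN_j\omega(\tau_j)$, which lies between $jV$ and $3jV$ for large $j$. Also $\sqrt T/3\le\sqrt v\le\sqrt T$ on the blocks. It follows that

$$M^Ke^{(R+1)^2/2}\max A\le e^{-j^2/2+O(j)}\le1,\qquad A(b_j)\ge e^{-Dj^2+(2D+1)j-T}\ge e^{-D(j-1)^2}$$

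for large $j$. So each block delivers the lead that the next one requires.

It remains to join the blocks. We use the objects constructed in Appendix B on each block. Outside the blocks we put $q=\nu=0$, with $\psi=0$ on $[0,T/2]$ and $\psi=A(b_{j_0})$ after the last block.

The coefficients of equation (22) are bounded and Lipschitz, uniformly over the blocks. Thus (22) has a strong solution $Y$ on $[0,T]$ with $Y_0=0$, and $Y_t\sim N(0,v(t))$ by the argument given there. Let $w$ have volatility $\varsigma\theta$ and $w_0=1$.

The process $\log w_t-m(t)-Y_t-\psi(t,Y_t)$ is zero up to $T/2$. It tends to zero as $t\downarrow T/2$, because $\psi\to0$ uniformly. It is nondecreasing on each block, and can only jump upwards at the junctions. Hence it is nonnegative. So $w$ has lead $0$ at all dates and lead $A(b_{j_0})>0$ at $T$. □

## B An amplification method

We construct a strategy that moves a lead into a tail, keeps it there while $\gamma$ changes, and spreads it out again. The function $r$ below gives the position in the tail, and $\zeta$ gives the fraction of the lead stored there.

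**Proposition 9** *There is a constant $K$, depending only on $T$ and $\gamma_\pm$, with the following property.*

*Let $\gamma$ be a continuous glide path that is $C^1$ on $[a,b]\subset(0,T]$. Let $R\ge1$, and let $r,\zeta\in C^1[a,b]$ satisfy $|r|\le R$, $0\le\zeta\le1$ and $\zeta(a)=\zeta(b)=0$. Let $M\ge2$ be an upper bound for $R,\ 1/a,\ |\gamma'|,\ |r'|,\ |\zeta'|$. Suppose that $A>0$ satisfies*

$$\frac{A'}A=-\gamma'\sqrt v\,\zeta r-1,\qquad M^Ke^{(R+1)^2/2}\max_{[a,b]}A\le1.\tag{19}$$

*Then any portfolio with lead $A(a)$ at time $a$ can be continued so that it has lead $0$ throughout $[a,b]$ and lead $A(b)$ at time $b$. The continuation has volatility $\varsigma_t\theta$ with $|\varsigma_t-s(t)|\le1/M$.*

*Proof.* We proceed in five steps.

**The profile of the lead.** Write $p=\gamma-1$, so that $1-s=ps$. Let $\varphi$ be the standard normal density. Let $\rho(t,y)$ be the density of $N(-pv,v)$, and put

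$$z:=\frac{y+pv}{\sqrt v},\qquad\langle h\rangle:=\int h\rho\,dy=\int h\varphi\,dz.$$

Fix a smooth even probability density $\kappa$ supported in $[-1,1]$. Define

$$\psi(t,y):=A\Big(1-\zeta+\zeta\,\frac{\kappa(z-r)}{\varphi(z)}\Big)\ge0,\qquad f:=\psi_t+\frac{s^2}2\psi_{yy}-ps^2\psi_y.$$

Then $\langle\psi\rangle=A$ and $\sqrt v\,\langle\psi_y\rangle=\langle z\psi\rangle=A\zeta r$.

We have $\rho_t=\frac{s^2}2\rho_{yy}+(ps^2+\gamma'v)\rho_y$. Differentiating $\langle\psi\rangle=A$ and integrating by parts gives $A'=\langle f\rangle-\gamma'\sqrt v\,A\zeta r$. By (19), $\langle f\rangle=-A$.

**The correction term.** Let

$$\Omega(z):=\exp\big(\tfrac12\min\{z^2,(R+1)^2\}\big),\qquad\chi:=A\Omega/\langle\Omega\rangle.$$

Since $1\le\langle\Omega\rangle\le3R$, we have $A\Omega/(3R)\le\chi\le A\Omega$. Moreover $\langle f+\chi\rangle=0$. Define

$$q(t,y):=-\frac1{s^2\rho(t,y)}\int_{-\infty}^y(f+\chi)\rho\,dy',\qquad\nu:=ps^2q-f-\chi.$$

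The function $q$ solves the equation of Stein (1972),

$$s^2\big(q_y-(y/v+p)\,q\big)=-(f+\chi).\tag{20}$$

In particular $\nu=s^2(q_y-yq/v)$.

**Size of the terms.** Call a function *small* if its absolute value is at most $M^kA\Omega$, with $k$ depending only on $T$ and $\gamma_\pm$.

The function $\kappa(z-r)/\varphi(z)$ is supported in $|z|\le R+1$, where $1/\varphi=\sqrt{2\pi}\,\Omega$. On this set, differentiation only introduces factors bounded by powers of $M$; note that $v\ge1/(M\gamma_+^2)$. The ratio $|A'/A|$ is also bounded by a power of $M$. Hence $\psi,\psi_y,\psi_{yy},f,f_y,\chi,\chi_y$ are small.

Because $\langle f+\chi\rangle=0$, the integral defining $q$ may be taken over either tail. We have

$$\int_{|z|}^\infty\Omega\varphi\le\frac{(R+2)^2}{1+|z|}\,\Omega(z)\varphi(z).$$

For $|z|\le R+1$ this holds because $\Omega\varphi$ is constant there. For larger $|z|$ it follows from the Gaussian tail bound. Thus $(1+|z|)q$ is small. By (20), $q_y$ is small, and therefore so are $\nu$ and $\nu_y$.

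Fix one exponent $k$ that serves for all these functions. By (19), each of them is bounded by $M^{k-K}$. Each product of two of them is bounded by

$$M^{2k}A^2\Omega^2\le M^{2k-K}A\Omega\le3M^{2k+1-K}\chi.\tag{21}$$

We take $K$ large enough that $|q|\le1/4$.

**A diffusion with the benchmark's distributions.** Start from the variable $Y_a$ in the definition of the lead, and solve

$$dY_t=\nu(t,Y_t)\,dt+s(t)\sqrt{1+2q(t,Y_t)}\;d\beta_t.\tag{22}$$

The coefficients are bounded and Lipschitz in $y$, with constants at most $C$. So there is a unique strong solution.

Let $\rho^0(t,y)$ be the density of $N(0,v(t))$. Then $\nu\rho^0=s^2(q\rho^0)_y$, and hence

$$\tfrac12\big(s^2(1+2q)\rho^0\big)_{yy}-(\nu\rho^0)_y=\tfrac12s^2\rho^0_{yy}=\rho^0_t.$$

Thus $\rho^0$ solves the Fokker–Planck equation of (22). For bounded Borel coefficients, every weakly continuous probability solution of that equation is the family of marginals of a solution to the martingale problem (Figalli 2008, Theorem 2.6). By uniqueness in law, $Y_t\sim N(0,v(t))$.

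**The strategy.** Put $X_t:=m(t)+Y_t+\psi(t,Y_t)$. By Itô's formula and the definitions of $f$ and $\nu$,

$$dX_t=\big(m'+ps^2(q+\psi_y)-\chi+\nu\psi_y+s^2q\psi_{yy}\big)\,dt+\varsigma\,d\beta_t,\qquad\varsigma:=s\sqrt{1+2q}\,(1+\psi_y).$$

Continue the portfolio with volatility $\varsigma\theta$. We have $\varsigma-s=s(q+\psi_y)+O(q^2+\psi_y^2)$, so $|\varsigma-s|\le1/M$ for large $K$. The drift of $\log w$ is

$$\varsigma-\frac{\varsigma^2}2=m'+(1-s)(\varsigma-s)-\frac{(\varsigma-s)^2}2=m'+ps^2(q+\psi_y)+O(q^2+\psi_y^2).$$

The martingale parts of $\log w$ and $X$ agree, and so do the first-order terms of their drifts. What remains is

$$d(\log w_t-X_t)=\Big(\chi+O\big(q^2+\psi_y^2+|\nu\psi_y|+|q\psi_{yy}|\big)\Big)\,dt.$$

By (21), this is nonnegative once $K$ is large enough.

At time $a$ we have $\psi\equiv A(a)$, so $\log w_a\ge X_a$. Hence $\log w_t\ge m(t)+Y_t+\psi(t,Y_t)$ on $[a,b]$. Since $\psi\ge0$ and $\psi(b,\cdot)\equiv A(b)$, the portfolio has the asserted leads. □
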